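# Breakdown of universal transient behavior on directed networks at degree exponent 7/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarnowski, Neri and Vivo predicted that the transient response of a large linear system on a directed random graph is universal: degrees and couplings enter through one parameter. We find the exact range of validity of this prediction, at fixed time and in probability. The graph is uniform among simple directed graphs with prescribed degrees, the couplings are i.i.d. with finite variance, and the diagonal entries are i.i.d. and nonpositive. When in- and out-degrees are independent copies of a variable $K$ with finite positive mean, the universal formula holds if and only if the couplings have zero mean or $k^{4/3}\,\mathbb P(K>k)\to0$. For couplings of nonzero mean and power-law degrees with exponent $\gamma$, the response has a random limit at $\gamma=7/3$. For $2<\gamma<7/3$ it grows with the system size as $N^{(7-3\gamma)/(\gamma-1)}$, even in asymptotically stable systems. These results follow from an asymptotic formula that adds to the universal response an explicit term due to parallel paths between hubs. The formula also covers correlated in- and out-degrees whose product has finite positive mean.

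## I. INTRODUCTION

Near a stationary state, food webs, neural circuits and signaling pathways are commonly modeled by a linear system $\dot{\boldsymbol y}=A\boldsymbol y$ with a sparse $N\times N$ matrix $A$. The eigenvalues of $A$ decide whether a perturbation eventually dies out, but not how large it becomes on the way. Tarnowski, Neri and Vivo [1] measured this transient by

$$
S_N(t;A)=\langle|\boldsymbol y(t)|^2\rangle=\frac1N\|e^{tA}\|^2, \tag{1}
$$

where $\boldsymbol y(0)$ is uniform on the unit sphere and $\|\cdot\|$ is the Frobenius norm. With the cavity method they derived a large-$N$ formula for directed random graphs with independent in- and out-degrees. For a constant diagonal $-\mu$ it reads

$$
S(t)=e^{-2\mu t}I_0(2rt),\qquad r^2=c\,\overline{J^2}, \tag{2}
$$

where $c$ is the mean degree and $J$ is a coupling. Neither the shape of the degree distribution nor the mean coupling appears. They also tested (2) on a power law with exponent 3, using couplings of zero mean. Here we determine how far this universality extends.

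We consider

$$
A_{ij}=D_i\delta_{ij}+J_{ij}\,\mathbf 1\{(i,j)\in G\}, \tag{3}
$$

with the following independent ingredients.

- The $D_i$ are i.i.d., with an arbitrary law $p_D$ on $(-\infty,0]$.
- The $J_{ij}$ are i.i.d. and real, with mean $m$ and second moment $\sigma^2\in(0,\infty)$.
- The graph $G$ is uniform among directed graphs without loops or repeated edges that have in-degrees $k_i^-$ and out-degrees $k_i^+$. It has $M=\sum_ik_i^-=\sum_ik_i^+$ edges.

The laws of $D_i$ and $J_{ij}$ do not depend on $N$. We assume that the empirical law of $(k_i^-,k_i^+)$ converges to that of a pair $(K^-,K^+)$, and that

$$
\frac MN\to\mathbb EK^-=\mathbb EK^+=c,\qquad
\frac1N\sum_ik_i^-k_i^+\to\mathbb E[K^-K^+]=c\nu,\qquad 0<c,\nu<\infty . \tag{4}
$$

No higher moments are assumed. The ensemble of [1] has $\nu=c$. The extension to correlated degrees is proposed in the outlook of that paper.

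The answer is governed by the quantity

$$
\Theta_N=\frac{V^+V^-}{N^3},\qquad V^\pm=\sum_i(1+k_i^\mp)(k_i^\pm)^2 . \tag{5}
$$

Theorem 1 shows that, for each fixed $t>0$, the response converges in probability to the cavity prediction if and only if $m=0$ or $\Theta_N\to0$. Otherwise an explicit additional term of order $\Theta_N$ appears. For the ensemble of [1], the criterion becomes a condition on the degree tail (Theorem 2). For power laws the threshold is $\gamma=7/3$, and we obtain the limit law at and below it (Theorem 3).

The mechanism is as follows. Two hubs $u$ and $v$ are joined by about $k_u^+k_v^-/N$ paths of length two. If $m\ne0$, their contributions add coherently. When both degrees exceed $N^{3/4}$, a single entry of $e^{tA}$ exceeds $\sqrt N$ and outweighs the whole universal response. The graph nevertheless remains locally tree-like.

For dense matrices, (2) goes back to Chalker and Mehlig [2], and rigorous results were obtained by Erdős, Krüger and Renfrew [3]. Amplification by a large low-rank mean is also known in the dense setting [4], and transient growth on empirical networks is studied in [5]. For sparse graphs, work since [1] treats the spectral edge [6,7] and the dynamics seen from a typical vertex [8,9]. Neither controls (1), which can be dominated by a few matrix entries. To our knowledge, neither a proof of the formula of [1] for heavy-tailed degrees nor its failure in this ensemble has been reported.

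The exponent $7/3$ is familiar from Newman's formula for the clustering coefficient of the configuration model [10]. That divergence is caused by multiple edges and disappears in simple graphs [11], whereas the one found here occurs in simple graphs. That hubs can dominate subgraph counts is well known [12].

Our proofs borrow two tools. Edge probabilities are estimated by McKay's switching method, in a directed version of an estimate of Gao and Ohapkin [13]. The orthogonality of the terms of a determinant is used as in [14].

In Sec. II we reduce $e^{tA}$ to a sum over short paths. In Sec. III we derive the general formula, and in Sec. IV we apply it to independent and power-law degrees. Section V discusses the results. The appendices contain the proofs of three counting lemmas.

## II. MAPPING ONTO A PATH-COUNTING PROBLEM

Paths and cycles are directed and do not repeat vertices. A single vertex is a path of length zero. For a subgraph $F$, let $|F|$ be its number of edges and $J(F)$ the product of its couplings. For a path $P$, let $D_P$ be the list of diagonal entries on its vertices. Let $\mathbf e_P$ be the matrix unit indexed by its first and last vertex.

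Fix $t>0$. For $d_0,\dots,d_\ell\le0$, define the convolution on $[0,t]$

$$
\tau_t(d_0,\dots,d_\ell)=(e^{d_0\,\cdot}*\dots*e^{d_\ell\,\cdot})(t)\in\big(0,\;t^\ell/\ell!\,\big]. \tag{6}
$$

It is symmetric and increasing in the $d_i$, and its Laplace transform is $\prod_i(z-d_i)^{-1}$. Put

$$
T_L=\sum_{P\subset G,\ |P|\le L}J(P)\,\tau_t(D_P)\,\mathbf e_P,\qquad
b_N^2=\begin{cases}N,&m=0,\\ N(1+\Theta_N),&m\neq0.\end{cases}
$$

In this section we prove the following approximation.

**Proposition 1.** *For every $\eta>0$,*

$$
\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb P\big(\|e^{tA}-T_L\|>\eta\, b_N\big)=0 .
$$

Throughout, $N$ is large and $C$ denotes constants independent of $N$. Subscripts indicate dependence on auxiliary parameters. We use $o_P$ and $O_P$ in their usual sense, and write $X_N\asymp_PY_N$ if both ratios are $O_P(1)$.

### A. Counting estimates

Let $\omega_i=(1+k_i^-)(1+k_i^+)$. Given a cutoff $q$, call $i$ *light* if $\omega_i\le q$ and *heavy* otherwise. By (4) the $\omega_i$ are uniformly integrable:

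$$
\delta_q:=\sup_N\frac1N\sum_{i\ \mathrm{heavy}}\omega_i\to0\qquad(q\to\infty).
$$

In particular $\Delta:=\max_i\omega_i=o(N)$. Since

$$
\min(1,\omega_a\omega_b/N)\le q^2/N+\mathbf 1\{\omega_a>q\}+\mathbf 1\{\omega_b>q\}, \tag{7}
$$

we also have

$$
\varepsilon_N:=\frac\Delta N+\frac1{N^2}\sum_{a,b}\omega_a\omega_b\min\Big(1,\frac{\omega_a\omega_b}N\Big)\to0 .
$$

**Lemma 1.** *For large $N$ the degree sequence is realized by a simple graph. Let $F$ be an edge set with $\mathbb P(F\subset G)>0$.*

*(a) If $F'$ is an edge set disjoint from $F$ and $|F|+|F'|\le M/2$, then*

$$
\mathbb P(F'\subset G\mid F\subset G)\le\pi(F'):=\prod_{(x,y)\in F'}\frac{3k_x^+k_y^-}M .
$$

*(b) Let $u\ne v$ and $(u,v)\notin F$. Let $a$ be $k_u^+$ minus the out-degree of $u$ in $F$, and let $b$ be $k_v^-$ minus the in-degree of $v$ in $F$. Uniformly for bounded $|F|$ and bounded $\min(a,b)$,*

$$
\mathbb P\big((u,v)\in G\mid F\subset G\big)=(1+o(1))\,ab/M .
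$$

The proof is in Appendix A. Summing over the interior vertices of a path with $n\ge1$ edges from $a$ to $b$ gives

$$
\sum_P\pi(P)\le(3/M)^n\,k_a^+k_b^-\Big(\sum_ik_i^-k_i^+\Big)^{n-1}\le C_1^n\,\frac{k_a^+k_b^-}N, \tag{8}
$$

with a constant $C_1\ge1$. The same bound applies to cycles through $a=b$. Subgraphs with $h>M/2$ edges need no probability estimate, since $G$ has only $2^M\le4^h$ edge subsets.

A *family* is a set of vertex-disjoint cycles. There are at most $2^h$ ways to split $h$ into cycle lengths, so (8) gives

$$
\begin{aligned}
&\mathbb E\,\#\{\text{families with $h$ edges}\}\le C^h,\\
&\mathbb E\,\#\{\text{vertex-disjoint pairs (path, family) with $h$ edges in all}\}\le C^{h+1}N .
\end{aligned} \tag{9}
$$

Two distinct paths with the same first and last vertex intersect in $s+1$ disjoint paths, for some $s\ge1$. Let $n_{\ell,s}$ count such ordered pairs in $G$ with both lengths at most $\ell$. Let $n_\ell$ count all ordered pairs with common endpoints and lengths at most $\ell$, including identical pairs.

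**Lemma 2.** *Let $\mathcal E_N$ be the event that $k_a^-k_b^+\le(2C_1)^nN$ whenever $G$ has a path of length $n$ from $a$ to $b$. Then $\mathbb P(\mathcal E_N)\to1$, and*

$$
\mathbb E[n_{\ell,s};\mathcal E_N]\le C^\ell\,s!\,\varepsilon_N^{\,s-1}N\Theta_N\qquad(1\le s\le\ell\le M/4), \tag{10}
$$

$$
\mathbb E[n_\ell;\mathcal E_N]\le C^{\ell+1}\ell!\,N(1+\Theta_N)\qquad(\ell\ge0). \tag{11}
$$

**Lemma 3.** *Fix $L$. With probability tending to one, the cycles of length at most $L$ are pairwise disjoint. The number of paths of length at most $L$ that meet one of them is $O_P(1)$.*

Both lemmas are proved in Appendix B.

### B. Removing the cycles

For a path $P$ and a family $\mathcal F$ of $p$ cycles, set

$$
w(P)=J(P)\prod_{i\in P}\frac1{z-D_i},\qquad w(\mathcal F)=(-1)^pJ(\mathcal F)\prod_{i\in\mathcal F}\frac1{z-D_i}.
$$

Expanding the determinant and its cofactors over permutations gives the classical identities

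$$
Z:=\frac{\det(z-A)}{\prod_i(z-D_i)}=\sum_{\mathcal F}w(\mathcal F),\qquad
Z\,(z-A)^{-1}=\sum_{P\cap\mathcal F=\emptyset}w(P)w(\mathcal F)\,\mathbf e_P . \tag{12}
$$

Let $\mathcal C_R$ be the counterclockwise boundary of the set of points within distance $R\ge1$ of $(-\infty,0]$. Then

$$
\int_{\mathcal C_R}|e^{tz}|\,|dz|\le2/t+\pi Re^{tR}. \tag{13}
$$

By (9), for large $R$,

$$
\Phi_R:=\sum_{\mathcal F\ne\emptyset}|J(\mathcal F)|\,(2/R)^{|\mathcal F|}\quad\text{satisfies}\quad\mathbb E\Phi_R\le C/R^2 . \tag{14}
$$

It therefore suffices to prove Proposition 1 on the event $\{\Phi_R\le1/2\}$, for each large fixed $R$. On this event, for $z$ on or outside $\mathcal C_R$,

$$
|Z|\ge\tfrac12,\qquad\sum_{\mathcal F}|w(\mathcal F)|\le\tfrac32,\qquad\sum_{|\mathcal F|>L}|w(\mathcal F)|\le2^{-L}. \tag{15}
$$

Hence $\mathcal C_R$ encloses the spectrum of $A$. Laplace inversion and (12) give

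$$
e^{tA}-T_L=\frac1{2\pi i}\int_{\mathcal C_R}e^{tz}\,\frac{U_1-U_2-U_3}{Z}\,dz . \tag{16}
$$

Each $U_i$ is a sum of terms $w(P)w(\mathcal F)\mathbf e_P$, over the following pairs:

- in $U_1$, $|P|>L$ and $\mathcal F$ avoids $P$;
- in $U_2$, $|P|\le L$, $\mathcal F$ meets $P$, and $|\mathcal F|>L$;
- in $U_3$, $|P|\le L$, $\mathcal F$ meets $P$, and $|\mathcal F|\le L$.

By (15), $\|U_3\|$ is at most $\frac32\sum|J(P)|$, where the sum runs over the paths counted in Lemma 3. Its contribution to (16) is thus $O_P(1)=o_P(b_N)$. It remains to bound the contributions of $U_1$ and $U_2$.

### C. Couplings with zero mean

If $m=0$, the monomials $J(F)$ of distinct edge sets are orthogonal, conditionally on $G$ and the $D_i$. Given the endpoints of $P$, a disjoint pair $(P,\mathcal F)$ is determined by its edge set.

Consider a sum of terms $w(P)w(\mathcal F)\mathbf e_P$ over a collection of disjoint pairs, determined by $G$, each with at least $h_0$ edges. By (9), for large $R$ and $z\in\mathcal C_R$, its expected squared norm is at most

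$$
\sum_{h\ge h_0}C^{h+1}N(\sigma/R)^{2h}\le C\,4^{-h_0}N .
$$

This applies to $U_1$ with $h_0=L$. For $U_2$, write

$$
U_2=\Big(\sum_{|\mathcal F|>L}w(\mathcal F)\Big)\sum_{|P|\le L}w(P)\mathbf e_P-\sum_{\substack{|P|\le L<|\mathcal F|\\P\cap\mathcal F=\emptyset}}w(P)w(\mathcal F)\mathbf e_P .
$$

Use (15) and $h_0=0$ for the first term, and $h_0=L$ for the second. We obtain

$$
\mathbb E\big[\|U_1\|+\|U_2\|;\ \Phi_R\le\tfrac12\big]\le C\,2^{-L}\sqrt N
$$

uniformly on $\mathcal C_R$. With (13) and (16), this proves Proposition 1 for $m=0$.

### D. Couplings with nonzero mean

A path $P$ of length $\ell$ enters $(U_1-U_2)/Z$ as $w(P)f_P(z)\mathbf e_P$, where $f_P$ is analytic on and outside $\mathcal C_R$. By (15), $|f_P|\le3$ if $\ell>L$, and $|f_P|\le2^{1-L}$ if $\ell\le L$.

For this path, move the contour to $\mathcal C_{R+\ell/t}$. This is allowed because $e^{tz}$ decays as $\operatorname{Re}z\to-\infty$. By (13), the integral is at most

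$$
C_R\,|J(P)|\sup|f_P|\;e^\ell(R+\ell/t)^{-\ell}\le C_R\,|J(P)|\sup|f_P|\;\frac{(et)^\ell}{\ell!}.
$$

Let $\widehat T_\ell=\sum_{|P|=\ell}|J(P)|\mathbf e_P$. For two paths of length $\ell$, Cauchy–Schwarz gives $\mathbb E|J(P)J(P')|\le\sigma^{2\ell}$. So (11) gives

$$
\mathbb E[\|\widehat T_\ell\|^2;\mathcal E_N]\le C^{\ell+1}\ell!\,b_N^2 .
$$

On $\mathcal E_N\cap\{\Phi_R\le1/2\}$, the contribution of $U_1-U_2$ therefore has expected norm at most

$$
C_R\,b_N\sum_{\ell\ge0}\big(\mathbf 1\{\ell>L\}+2^{-L}\big)\frac{C^\ell}{\sqrt{\ell!}} .
$$

The sum tends to zero as $L\to\infty$, which completes the proof of Proposition 1. ∎

## III. DIRECTED RANDOM GRAPHS WITH A PRESCRIBED DEGREE SEQUENCE

We now derive the general formula, which has two terms. The first is

$$
S(t)=\mathbb E\,e^{2tD_1}+\sum_{\ell\ge1}c\,\nu^{\ell-1}\sigma^{2\ell}\;\mathbb E\,\tau_t(D_1,\dots,D_{\ell+1})^2 . \tag{17}
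$$

For $\nu=c$, this is the double contour integral of [1] expanded in powers of $r^2=c\sigma^2$. If also $D_i=-\mu$, it is (2).

For the second term, given a list $d$ of nonpositive numbers, let

$$
\psi_t(d)=\frac1c\sum_{n\ge1}m^{n+1}\nu^n\;\mathbb E\,\tau_t(d,D'_1,\dots,D'_n), \tag{18}
$$

where the $D'_i$ are fresh independent samples from $p_D$. The *hub term* is

$$
H_N(t)=\frac1{N^3}\sum_{u,v}(k_u^+k_v^-)^2\sum_{Q,Q'}J(Q)^2J(Q')^2\,\psi_t(D_Q,D_{Q'})^2 . \tag{19}
$$

Here $Q$ runs over the paths of $G$ that end at $u$, and $Q'$ over those that start at $v$.

**Theorem 1.** *Consider the model (3)–(4), and fix $t>0$. If $m=0$, then $S_N(t;A)\to S(t)$ in probability. If $m\ne0$, then*

$$
S_N(t;A)=S(t)+H_N(t)+o_P(1+\Theta_N),\qquad H_N(t)\asymp_P\Theta_N . \tag{20}
$$

*Consequently, $S_N(t;A)\to S(t)$ in probability if and only if $m=0$ or $\Theta_N\to0$.*

For a constant diagonal $-\mu$, put $\lambda=m\nu$ and $j=|Q|+|Q'|$. Then

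$$
\psi_t(D_Q,D_{Q'})=\frac{e^{-\mu t}}{c\nu\lambda^j}\Big(e^{\lambda t}-\sum_{i=0}^{j+1}\frac{(\lambda t)^i}{i!}\Big).
$$

When $\nu=c$, the rate $\lambda-\mu$ is the location of the outlier that drops out of the formula of [1]. The hub term is present whether or not $|\lambda|$ exceeds $r$.

### A. Size of the hub term

Let $\psi^L_t(D_Q,D_{Q'})$ keep only the terms of (18) with $j+n+1\le L$, where $j=|Q|+|Q'|$. Let $H_{N,L}$ be the corresponding version of (19). From (6),

$$
|\psi_t|,\ |\psi^L_t|\le C\,\frac{t^j}{j!},\qquad|\psi_t-\psi_t^L|\le C\,2^{-L}\frac{(2t)^j}{j!}.
$$

Define

$$
Y_u=\sum_{Q\text{ ending at }u}\Big(J(Q)\frac{(2t)^{|Q|}}{|Q|!}\Big)^2,
$$

and define $Y'_v$ in the same way from the paths starting at $v$. By (8) and the remark following it,

$$
\mathbb EY_u\le C(1+k_u^-),\qquad\mathbb EY'_v\le C(1+k_v^+). \tag{21}
$$

Thus $\mathcal V^+=\sum_u(k_u^+)^2Y_u$ is $O_P(V^+)$, and $\mathcal V^-=\sum_v(k_v^-)^2Y'_v$ is $O_P(V^-)$. Since $j!\ge|Q|!\,|Q'|!$,

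$$
H_N,\ H_{N,L}\le C\,\frac{\mathcal V^+\mathcal V^-}{N^3},\qquad|H_N-H_{N,L}|\le C\,2^{-L}\frac{\mathcal V^+\mathcal V^-}{N^3}. \tag{22}
$$

In particular $H_N=O_P(\Theta_N)$.

For the lower bound, let $m\neq0$. We first show that $\psi_t>0$, although the series (18) alternates when $m<0$. On $L^2(p_D)$, let $\hat D$ be multiplication by the coordinate and let $\Pi$ be the projection onto constants. The Dyson expansion gives

$$
\varphi(s):=\sum_{n\ge1}(m\nu)^{n-1}\mathbb E\,\tau_s(D'_1,\dots,D'_n)=\big\langle1,e^{s(\hat D+m\nu\Pi)}1\big\rangle .
$$

The operator in the exponent is self-adjoint and bounded above, so $\varphi(s)>0$ by the spectral theorem. Hence

$$
\psi_t(d)=\frac{m^2\nu}c\int_0^t\tau_{t-s}(d)\,\varphi(s)\,ds>0, \tag{23}
$$

and $\psi_t$ increases with each entry of $d$. So for each $a>0$ there is $\psi_*>0$ such that $\psi_t(d)\ge\psi_*$ for all lists of at most four entries in $[-a,0]$.

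Keep in (19) only the paths with $|Q|,|Q'|\le1$ whose diagonal entries lie in $[-a,0]$. This gives

$$
H_N\ge\frac{\psi_*^2}{N^3}\sum_u(k_u^+)^2\xi_u\sum_v(k_v^-)^2\xi'_v,
$$

where

$$
\xi_u=\mathbf 1\{D_u\ge-a\}\Big(1+\sum_{x:(x,u)\in G}J_{xu}^2\mathbf 1\{D_x\ge-a\}\Big)
$$

and $\xi'_v$ is defined in the same way with out-neighbors.

Given a small $\delta>0$, choose $a$ with $\mathbb P(D_1<-a)\le\delta$. There is then $\eta>0$ such that $\mathbb P(\xi_u<\eta(1+k_u^-))\le2\delta$ for all $u$. For large $k_u^-$ this is the weak law of large numbers, and for bounded $k_u^-$ the term 1 suffices.

By Markov's inequality, with probability at least $1-4\delta$ the vertices with $\xi_u<\eta(1+k_u^-)$ carry at most half of the sum $V^+$. The same holds for $V^-$. Thus $H_N\ge\psi_*^2\eta^2\Theta_N/4$ with probability at least $1-8\delta$. This proves $H_N\asymp_P\Theta_N$.

### B. Identical paths

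Fix $L$. Let $S_L$ be the sum (17) restricted to $\ell\le L$. In this subsection and the next two we show that

$$
\|T_L\|^2=N\,S_L+N\,H_{N,L}+o_P(b_N^2), \tag{24}
$$

where $H_{N,L}=0$ if $m=0$. The left side is a sum over ordered pairs $(P,P')$ of paths with common endpoints. In these three subsections, constants may depend on $L$.

The pairs with $P=P'$ contribute $\sum_{|P|\le L}J(P)^2\tau_t(D_P)^2$. Restrict this sum to paths whose vertices are all light and whose couplings all satisfy $|J_e|\le q$. By Lemma 1(a), the discarded part has mean at most $CN(\delta_q+\mathbb E[J^2;|J|>q])$.

Let $c_q^\pm$ and $c\nu_q$ be the expectations of $K^\pm$ and $K^-K^+$ restricted to the event $(1+K^-)(1+K^+)\le q$. By Lemma 1(b), the expected number of light paths of length $\ell\ge1$ is

$$
N\big(c_q^+c_q^-\nu_q^{\ell-1}/c+o(1)\big).
$$

The restricted sum has variance $o(N^2)$. Indeed, the probabilities of vertex-disjoint light paths factorize up to $1+o(1)$, and each light path in $G$ meets only boundedly many others.

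Letting $N\to\infty$ and then $q\to\infty$, we find that identical pairs contribute $NS_L+o_P(N)$.

### C. Distinct paths with zero mean

Let $m=0$. By orthogonality, the part of $T_L$ made of paths that contain a heavy vertex has expected squared norm at most $C\delta_qN$.

Two distinct light paths with common endpoints form a subgraph with at least as many edges as vertices. Each edge costs a factor at most $3q^2/M$ in Lemma 1(a), so the expected number of such pairs is $O(1)$. The light part of $T_L$ therefore has squared norm equal to its sum over identical pairs, up to $O_P(1)$. Letting $q\to\infty$ proves (24).

### D. Distinct paths with nonzero mean

Let $m\ne0$. By (10), the pairs with $s\ge2$ contribute $o_P(N\Theta_N)$.

A pair with $s=1$ can be written uniquely as $P=QBQ'$ and $P'=QB'Q'$. Here $Q$ ends at a vertex $u$, $Q'$ starts at a vertex $v$, and $Q,Q'$ are vertex-disjoint. The *bridges* $B\ne B'$ run from $u$ to $v$, and their interiors avoid $Q$, $Q'$ and each other. These pairs contribute

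$$
\sum_{Q,Q'}J(Q)^2J(Q')^2\,W(Q,Q'),\qquad W=\sum_{B,B'}f(B)f(B'), \tag{25}
$$

where $f(B)=J(B)\,\tau_t(D_{QBQ'})\,\mathbf 1\{|QBQ'|\le L\}$.

Put $x=x_{uv}=k_u^+k_v^-/N$. Let $\mathbb E'$ denote expectation conditional on $Q\cup Q'\subset G$ and on the couplings and diagonal entries of $Q\cup Q'$. Lemma 1(a) and (8) give $\mathbb E'|W|\le Cx^2$. We claim that

$$
\mathbb E'\big|W-x^2\,\psi^L_t(D_Q,D_{Q'})^2\big|=o(x^2)\qquad\text{as }x\to\infty, \tag{26}
$$

uniformly in $Q$, $Q'$ and the conditioning. Since degrees are below $N$, the limit $x\to\infty$ forces $N,k_u^+,k_v^-\to\infty$.

**Proof of (26).** Pairs in which one bridge is the single edge $(u,v)$ contribute $O(x)$ in absolute mean. To see this, bound the probability of that edge by one. Pairs with a heavy interior vertex, or with a coupling of modulus above $q$, contribute at most $Cx^2(\delta_q+\mathbb E[|J|;|J|>q])$.

Call a bridge *regular* if its interior is nonempty and light and its couplings are bounded by $q$ in modulus. Let $W_q$ be the part of $W$ in which both bridges are regular, and let $\Sigma=\sum_{B\text{ regular}}f(B)$. A regular bridge is determined by its interior, which is a light path. It therefore shares an interior vertex with boundedly many regular bridges. Hence

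$$
\mathbb E'|\Sigma^2-W_q|\le C_q\,x .
$$

Every edge of a regular bridge has a light endpoint, so Lemma 1(b) applies. A bridge with $n$ given light interior vertices $i$ is present with conditional probability

$$
(1+o(1))\,\frac{k_u^+k_v^-}{M^{n+1}}\prod_ik_i^-k_i^+ .
$$

For two such bridges with disjoint interiors, the probabilities multiply, up to the factor $(1+o(1))(1-1/k_u^+)(1-1/k_v^-)=1+o(1)$. Their couplings and interior diagonal entries are independent.

Now sum over the interior vertices. Requiring them to be distinct and to avoid $Q\cup Q'$ changes the normalized sums by $O(1/N)$. We obtain

$$
\mathbb E'\Sigma=x\,(\psi^{L,q}+o(1)),\qquad\mathbb E'W_q=x^2\big((\psi^{L,q})^2+o(1)\big).
$$

Here $\psi^{L,q}$ is $\psi_t^L$ with $m$ replaced by $\mathbb E[J;|J|\le q]$ and $\nu$ by $\nu_q$. It follows that $\mathbb E'(\Sigma-x\psi^{L,q})^2=o(x^2)$, and hence

$$
\mathbb E'|W_q-x^2(\psi^{L,q})^2|=o(x^2).
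$$

As $q\to\infty$, $\psi^{L,q}\to\psi_t^L$ uniformly. This proves (26).

**Summation over $Q$ and $Q'$.** We compare (25) with

$$
NH_{N,L}=\sum_{Q,Q'}J(Q)^2J(Q')^2\,x_{uv}^2\,\psi_t^L(D_Q,D_{Q'})^2 . \tag{27}
$$

Both sums involve only $|Q|+|Q'|\le L$, but (27) also includes pairs that intersect. Fix $x_0\ge(2C_1)^L$.

*Terms with $x_{uv}>x_0$.* If $Q$ and $Q'$ intersect, there is a path of length at most $L$ from $v$ to $u$. On $\mathcal E_N$ this forces $x_{uv}\le x_0$. So, on $\mathcal E_N$, the terms with $x_{uv}>x_0$ in (25) and (27) run over the same pairs. By (21) and (26), their difference has absolute mean on $\mathcal E_N$ at most

$$
\eta(x_0)\sum_{u,v}(1+k_u^-)(1+k_v^+)\,x_{uv}^2=\eta(x_0)\,N\Theta_N,
$$

where $\eta(x_0)\to0$ as $x_0\to\infty$.

*Terms with $x_{uv}\le x_0$.* For these terms, $x^2\le x_0\,x\min(1,x)$. In (25) they have absolute mean at most

$$
\frac{Cx_0}N\sum_{u,v}\omega_u\omega_v\min(1,x_{uv})\le Cx_0N\varepsilon_N .
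$$

In (27) they sum to at most

$$
\frac{Cx_0}N\sum_{u,v}(k_u^+Y_u)(k_v^-Y'_v)\min(1,x_{uv}).
$$

By (21), the sums $\sum k_u^+Y_u$ and $\sum k_v^-Y'_v$ have mean $O(N)$, and their restrictions to heavy vertices have mean at most $C\delta_qN$. So (7) shows that the last display is $o_P(N)$.

Letting $x_0\to\infty$ proves (24).

### E. Completion of the proof

By (22) and (24), $\|T_L\|=O_P(b_N)$, with a bound that is asymptotically uniform in $L$. Proposition 1 then shows that $(\|e^{tA}\|^2-\|T_L\|^2)/b_N^2$ tends to zero in probability as $N\to\infty$ and then $L\to\infty$. We also have $S_L\to S(t)$, and (22) controls $H_N-H_{N,L}$. This proves both the case $m=0$ and (20).

If $m\ne0$ and $\Theta_N\to0$, then (20) gives convergence to $S(t)$. If instead $\Theta_N$ stays bounded away from zero along a subsequence, then $S_N(t;A)-S(t)=(1+o_P(1))H_N(t)$ along it, and convergence fails. ∎

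## IV. INDEPENDENT IN-DEGREES AND OUT-DEGREES

We turn to the ensemble of [1]. Draw two independent i.i.d. sequences $K_i^-$ and $K_i^+$ with common mean $c\in(0,\infty)$. As in [15], equalize the two sums by adding one to the degree on the deficient side, at $|\sum_{i\le N}(K_i^+-K_i^-)|$ uniformly chosen distinct vertices. On the event of vanishing probability where no simple graph results, define $G$ arbitrarily.

By the strong law of large numbers, only $o(N)$ vertices are corrected, and (4) holds almost surely with $\nu=c$. Theorem 1 thus applies conditionally on the degrees. By bounded convergence, its $o_P$ and $\asymp_P$ statements also hold unconditionally.

### A. General degree distributions

**Theorem 2.** *In this ensemble, suppose that $K^-$ and $K^+$ both have the law of $K$. For each $t>0$, $S_N(t;A)\to S(t)$ in probability if and only if*

$$
m=0\qquad\text{or}\qquad\lim_{k\to\infty}k^{4/3}\,\mathbb P(K>k)=0 .
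$$

*Proof.* By Theorem 1, it suffices to show that the tail condition is equivalent to $\Theta_N\to0$ in probability.

Assume the tail condition. Then $g(y)=y^{2/3}\,\mathbb P((1+K)^2>y)$ is bounded and tends to zero. We have $V^+\le\sum_iX_i$, where $X_i=(2+K_i^-)(1+K_i^+)^2$. By independence and dominated convergence,

$$
y^{2/3}\,\mathbb P(X_1>y)=\mathbb E\Big[(2+K^-)^{2/3}\,g\Big(\frac y{2+K^-}\Big)\Big]\to0 .
$$

Hence $N\,\mathbb P(X_1>N^{3/2})\to0$ and $N\,\mathbb E\min(X_1,N^{3/2})=o(N^{3/2})$. So $V^+=o_P(N^{3/2})$, and the same holds for $V^-$.

Conversely, suppose that $k^{4/3}\,\mathbb P(K>k)\ge\delta>0$ for infinitely many $k$. Take $N=\lceil k^{4/3}\rceil$. With probability at least $(1-e^{-\delta})^2$, the largest in-degree and the largest out-degree both exceed $k$. In that case $\Theta_N\ge k^4/N^3\ge1/8$. ∎

### B. Power-law random graphs

Suppose now that

$$
\mathbb P(K^\pm>k)\sim\beta_\pm k^{-\alpha_\pm},\qquad\alpha_\pm=\gamma_\pm-1\in(1,2),\qquad\beta_\pm>0, \tag{28}
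$$

and put

$$
\theta=\frac2{\alpha_+}+\frac2{\alpha_-}-3 .
$$

For equal exponents, $\theta=(7-3\gamma)/(\gamma-1)$.

Let $(\Gamma_i)$ and $(\Gamma'_j)$ be the points of two unit-rate Poisson processes on $(0,\infty)$. Let $\mathcal T_i$ and $\mathcal T'_j$ be Galton–Watson trees with offspring laws $K^-$ and $K^+$, respectively. Give their edges i.i.d. couplings and their vertices i.i.d. diagonal entries. All these objects are independent. Define

$$
\Xi(t)=\sum_{i,j\ge1}\Big(\frac{\beta_+}{\Gamma_i}\Big)^{2/\alpha_+}\Big(\frac{\beta_-}{\Gamma'_j}\Big)^{2/\alpha_-}\sum_{Q\subset\mathcal T_i,\ Q'\subset\mathcal T'_j}J(Q)^2J(Q')^2\,\psi_t(D_Q,D_{Q'})^2, \tag{29}
$$

where $Q$ and $Q'$ run over the paths that join a vertex to the root of its tree.

**Theorem 3.** *In this ensemble, assume (28) and $m\ne0$, and fix $t>0$. Then $0<\Xi(t)<\infty$ almost surely and $\mathbb E\,\Xi(t)=\infty$. The following limits hold in distribution:*

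$$
\begin{aligned}
S_N(t;A)&\to S(t)&&\text{if }\theta<0,\\
S_N(t;A)&\to S(t)+\Xi(t)&&\text{if }\theta=0,\\
N^{-\theta}S_N(t;A)&\to\Xi(t)&&\text{if }\theta>0.
\end{aligned}
$$

*Proof.* By the bound on $\psi_t$ in Sec. III A, the inner sum in (29) has finite mean. Since $2/\alpha_\pm>1$, the series converges almost surely. It is positive by (23). Its mean is infinite because $\mathbb E\,\Gamma_1^{-2/\alpha_+}=\infty$.

By (20), it remains to show that $\Theta_N=O_P(N^\theta)$ and that $N^{-\theta}H_N\to\Xi$ in distribution.

We use two classical facts [16] about the decreasing order statistics $K_{(i)}$ of an i.i.d. sample with tail asymptotic to $\beta k^{-\alpha}$, where $\alpha<2$:

- for fixed $I$, $(N^{-1/\alpha}K_{(i)})_{i\le I}$ converges in distribution to $((\beta/\Gamma_i)^{1/\alpha})_{i\le I}$;
- $N^{-2/\alpha}\sum_{i>I}K_{(i)}^2\to0$ in probability, as $N\to\infty$ and then $I\to\infty$.

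List the vertices as $u_1,u_2,\dots$ by decreasing $K^+$, and as $v_1,v_2,\dots$ by decreasing $K^-$, breaking ties at random. Conditionally on all the $K_i^+$, the mean of $1+k_u^-$ is at most $2+c$. With (21) and Markov's inequality, the two facts show that $V^+$ and $\mathcal V^+$ are $O_P(N^{2/\alpha_+})$. They also show that the terms $i>I$ of $\mathcal V^+$ are negligible on this scale as $I\to\infty$. The same holds with signs exchanged.

Thus $\Theta_N=O_P(N^\theta)$. By (22) and the termwise bound behind it, it now suffices to treat the part of $H_{N,L}$ with $u\in\{u_1,\dots,u_I\}$ and $v\in\{v_1,\dots,v_I\}$, for fixed $I$ and $L$.

Given the two sorted samples, the in-ranks and out-ranks are matched by a uniform permutation. So these $2I$ vertices are distinct and uncorrected with probability tending to one. Moreover, the $k^-_{u_i}$ and $k^+_{v_j}$ converge to independent copies of $K^-$ and $K^+$, independent of the order statistics.

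Condition on the degrees. Explore to depth $L$, backwards from each $u_i$ and forwards from each $v_j$, revealing at each step a uniformly chosen unrevealed edge of the current vertex. Conditioning on the history amounts to conditioning on the presence of the revealed edges. By Lemma 1(b), an edge entering a vertex of bounded in-degree comes from a given new vertex $x$ with probability $(1+o(1))k_x^+/M$. It therefore comes from a new vertex of in-degree $k$ with probability tending to

$$
\mathbb E[K^+;K^-=k]/c=\mathbb P(K^-=k).
$$

These limits sum to one, and the forward step is symmetric. Hence the explored neighborhoods converge jointly to the first $L$ generations of the trees $\mathcal T_i$ and $\mathcal T'_j$.

The truncated part of $N^{-\theta}H_{N,L}$ thus converges to the same truncation of (29). Letting $I,L\to\infty$ completes the proof. ∎

The same exploration can be started at a uniform vertex and run along edges of both orientations. The degrees it encounters are tight by uniform integrability, so $G$ is locally tree-like and locally oriented in all three regimes. These two properties, on which the derivation in [1] rests, therefore do not suffice for (2).

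### C. Stable systems with diverging response

**Corollary.** *In the setting of Theorem 3, let $\gamma_+=\gamma_-=\gamma\in(2,7/3)$, let the couplings be bounded, and let $D_i=-\mu$ for a sufficiently large constant $\mu$. Then $S(t)\le e^{-2t}$, and with probability tending to one every eigenvalue of $A$ has real part at most $-1$. Nevertheless, for each $t>0$ and a single independent uniform unit vector $\boldsymbol y(0)$,*

$$
|\boldsymbol y(t)|^2\asymp_PN^{(7-3\gamma)/(\gamma-1)} .
$$

*Proof.* Fix $R\ge2\|J\|_\infty$ large enough for (14), and let $|z+\mu|\ge R$. Every cycle $O$ then has $|w(O)|\le1/4$.

Suppose that the cycles of length at most $L$ are disjoint. The families made of these cycles contribute $\prod_O(1+w(O))$ to $Z$. All other families have more than $L$ edges. Hence

$$
|Z|\ge e^{-2\Phi_R}-2^{-L}\Phi_R .
$$

Now $\Phi_R=O_P(1)$ and $L$ is arbitrary. By Lemma 3, the spectrum therefore lies in the disk $|z+\mu|<R$ with probability tending to one. Take $\mu\ge1+\max(R,r)$. The bound on $S(t)$ follows from (2) and $I_0(x)\le e^x$.

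By rotation invariance, conditionally on $A$, the ratio $|\boldsymbol y(t)|^2/S_N(t;A)$ has the law of $N|\boldsymbol g|^{-2}\sum_ip_ig_i^2$. Here $\boldsymbol g$ is a standard Gaussian vector, and the $p_i\ge0$ sum to one. The sum $\sum_ip_ig_i^2$ has mean one, and its Laplace transform at $s$ is at most $(1+2s)^{-1/2}$. So the ratio is $\asymp_P1$, and Theorem 3 applies. ∎

These examples approach the largest possible amplification. Under (4) we have $V^\pm\le\Delta\sum_i\omega_i=o(N^2)$, so Theorem 1 always gives $S_N(t;A)=o_P(N)$. The exponent in the corollary tends to one as $\gamma\downarrow2$.

## V. CONCLUSIONS AND OUTLOOK

For couplings of zero mean, the universal formula of [1] holds in probability with no moment assumptions beyond those that make it finite. For couplings of nonzero mean, it holds exactly when $\Theta_N\to0$. For independent power-law degrees with exponents in $(2,3)$, this means

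$$
\frac1{\gamma_{\rm in}-1}+\frac1{\gamma_{\rm out}-1}<\frac32 .
$$

When this inequality fails, the formula fails at every fixed positive time, so there is no growing time window on which it applies. The exponents $2.1$ and $2.45$ reported for the World Wide Web [17] lie on that side, with $\theta\approx0.2$.

Our results concern a typical matrix, whereas [1] defines $S(t)$ through the disorder average of (1). The failure carries over to that average: by Theorem 3 and Fatou's lemma, it diverges whenever $\theta\ge0$ and $m\ne0$. We do not claim convergence of the average in the remaining cases, and our assumptions do not imply it. For example, take a constant diagonal and positive couplings with a power-law tail. A cycle of length two then gives $(e^{tA})_{ii}\ge e^{-\mu t}\cosh(t\sqrt{J_{ij}J_{ji}})$, which has infinite mean.

We have also kept $t$ fixed. For $\theta<0$ and $cm>r$, comparing the two terms of (20) suggests a crossover at $t\approx|\theta|\log N/(2(cm-r))$, with a coefficient that vanishes at the threshold. We have not proved this, since it requires estimates that are uniform in time.

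## APPENDIX A: EDGE PROBABILITIES

We prove Lemma 1. Let $\Lambda$ be the largest sum of $\omega_i$ over a set of at most $\Delta$ vertices. Uniform integrability gives $\Lambda=o(N)$.

A *switching* replaces two edges $(u,v),(x,y)$ by $(u,y),(x,v)$. Given $(u,v)$, we allow it unless $y$ is $u$ or an out-neighbor of $u$, or $x$ is $v$ or an in-neighbor of $v$. This excludes at most $2\Lambda$ choices of $(x,y)$.

An allowed switching preserves all degrees and creates no loop or repeated edge. Since $M>2\Lambda$, switchings can remove the loops and repeated edges of any multigraph with the given degrees, one at a time. So a simple realization exists.

Let $p=\mathbb P((u,v)\in G\mid F\subset G)$. We count the allowed switchings that leave $F$ intact in two ways.

- A graph containing $F$ and $(u,v)$ admits between $M-|F|-2\Lambda$ and $M$ of them.
- A graph containing $F$ but not $(u,v)$ has $ab$ pairs of edges $(u,y),(x,v)$ outside $F$. Such a pair arises from an allowed switching unless it is *blocked*, meaning that $x=y$ or $(x,y)\in G$.

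Therefore

$$
p\,(M-|F|-2\Lambda)\le ab,\qquad pM\ge ab\,(1-p)-\mathbb E[\#\text{blocked pairs}\mid F\subset G]. \tag{A1}
$$

For $|F|\le M/2$, the first inequality gives $p\le3ab/M$. Adding the edges of $F'$ one at a time proves (a).

For (b), the same bound shows that a given pair $(u,y),(x,v)$ is present with conditional probability at most $9ab\,k_x^+k_y^-/M^2$. Blocked pairs are of three kinds.

- Those with $x=y$ contribute $O(ab/N)$.
- Those with $(x,y)\in F$ contribute $O(ab\,\Delta^2/N^2)$.
- The others require the third edge $(x,y)$, at the cost of a factor $\min(1,3k_x^+k_y^-/M)$. They contribute $O(ab\,\varepsilon_N)$.

The expectation in (A1) is thus $o(ab)$. Since $\min(a,b)$ is bounded, $p=O(\Delta/N)=o(1)$. The two inequalities in (A1) now give (b). ∎

## APPENDIX B: PAIRS OF PATHS AND SHORT CYCLES

### 1. Proof of Lemma 2

Paths of length zero cannot violate $\mathcal E_N$, since $\Delta\le N$. Neither can paths longer than $\log_2N$, since degrees are below $N$. By (8), the expected number of violating paths is at most

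$$
\sum_{n\ge1}C_1^n\sum_{a,b}\frac{k_a^+k_b^-}N\,\mathbf 1\{k_a^-k_b^+>(2C_1)^nN\}
\le\sum_{n\ge1}2^{-n}\sum_{a,b}\frac{\omega_a\omega_b}{N^2}\,\mathbf 1\{k_a^-k_b^+>N\}\le\varepsilon_N .
$$

Hence $\mathbb P(\mathcal E_N)\to1$.

Consider a pair counted by $n_{\ell,s}$, and list its common pieces $Q_0,\dots,Q_s$ in their order along $P$. Each of $P$ and $P'$ joins these pieces by $s$ connecting paths of positive length. The $2s$ connectors are edge-disjoint from each other and from the pieces. The path $P'$ also begins with $Q_0$ and ends with $Q_s$, but it may visit the other pieces in any of $(s-1)!$ orders.

The $3s+1$ lengths of pieces and connectors sum to at most $2\ell$, so they can be chosen in at most $C^\ell$ ways. Fix the order and the lengths, and sum $\pi(P\cup P')$ over the labelings compatible with $\mathcal E_N$. Below we omit a constant factor per edge and per piece. These factors multiply to at most $C^\ell$.

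By (8), a connector from $b$ to $a$ gives $k_b^+k_a^-/N$. Of the resulting factor $N^{-2s}$, assign $N^{-2}$ to each of the $s-1$ middle pieces.

*End pieces.* Two connectors leave the last vertex of $Q_0$. This piece gives $\sum_b(k_b^+)^2$ if it is a single vertex, and $\sum_bk_b^-(k_b^+)^2$ otherwise. Both are at most $V^+$. Likewise, $Q_s$ gives at most $V^-$.

*Middle pieces.* Two connectors enter each middle piece and two leave it. A single vertex gives $N^{-2}\sum_a(k_a^-k_a^+)^2\le C\Delta/N\le C\varepsilon_N$. A piece of length $n\ge1$ gives

$$
\sum_{a,b}\frac{k_a^+k_b^-}N\Big(\frac{k_a^-k_b^+}N\Big)^2\mathbf 1\{k_a^-k_b^+\le(2C_1)^nN\}
\le(2C_1)^n\sum_{a,b}\frac{\omega_a\omega_b}{N^2}\min\Big(1,\frac{k_a^-k_b^+}N\Big)\le(2C_1)^n\varepsilon_N .
$$

The product is at most $C^\ell\varepsilon_N^{s-1}V^+V^-/N^2$, which proves (10).

For $\ell\le M/4$, (11) follows by summing over $s\le\ell$ and counting identical pairs with (9). For $\ell>M/4$, use $n_\ell\le N+4^M\le N+256^\ell$. ∎

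### 2. Proof of Lemma 3

Call a cycle *short* if it has length at most $L$. By Lemma 1(a), the expected number of short cycles through a heavy vertex is at most $C_L\delta_q$. So, outside an event of probability at most $C_L\delta_q$, all short cycles are light.

Two distinct intersecting cycles form a subgraph with more edges than vertices. The expected number of such pairs of short light cycles is therefore $O(1/N)$. Letting $q\to\infty$ proves the first assertion.

Now take a vertex on a path of length at most $L$ that meets a short light cycle. Either the vertex lies on the cycle, or it is the far end of a path of length at most $L$ that enters or leaves the cycle and is otherwise disjoint from it. By (8), such an attached path contributes a factor at most $C_Lq$, because it is attached at a light vertex. The expected number of these vertices is thus bounded in $N$. The number of paths of length at most $L$ on them is therefore $O_P(1)$. Letting $q\to\infty$ proves the second assertion. ∎
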